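# A square-root bound on the advantage of quasiconvex over convex relaxations of smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansson proposed using quasiconvex instead of convex lower bound functions in global optimization. We bound how much any such function can gain. Let $f$ be twice continuously differentiable on a box, and let $\rho$ be the maximal error of its convex envelope. We prove that no quasiconvex lower bound function exceeds the convex envelope by more than $22\sqrt{K\rho}+\delta/8$. Here $\delta$ bounds the concavity in a single variable, and $K$ is a weighted spectral gap of the graph of mixed second derivatives. Both are determined by an interval Hessian scaled by the widths of the box.

If the graph is planar, then $K$ has the order of the largest off-diagonal row sum, whatever the number of variables. On $d$-dimensional grids with unit weights, $d\ge2$, the bound is attained up to a factor depending only on $d$, for $\rho$ ranging from order $K$ to the order of the number of variables. For every Hessian bound with $\delta=0$, the largest value of $\rho$ among quasiconvex functions lies between $K/16$ and $484K$.

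*AMS classification:* 90C26; 26B25; 05C50

*Keywords:* Global optimization; Quasiconvex relaxation; Convex envelope; Interval Hessian; Spectral gap

## 1. Introduction

A real function $g$ on a box $X\subseteq\mathbb R^n$ is *quasiconvex* if all sets $\{x\in X: g(x)\le t\}$ are convex. It is a *lower bound function* of $f$ if $g\le f$ on $X$. The largest convex lower bound function is the *convex envelope* $f_c$. Its error

$$\rho=\rho(f):=\max_{x\in X}\,(f(x)-f_c(x))$$

is called the *nonconvexity* of $f$.

Jansson [11] built relaxations of global optimization problems from quasiconvex lower bound functions. These can remove the whole error $\rho$, as they do for certain products, ratios and quadratic functions. For sums, his calculus returns only convex functions [11, Theorem 6.1]. Large models, however, are typically sums of terms with few variables each. It is natural to ask whether better rules could carry the advantage over to them.

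The separable case is understood. Debreu and Koopmans [8] proved that a quasiconvex sum of nonconstant functions of separate variables, on an open convex product domain, has at most one nonconvex summand. See [7] for a simpler treatment and [14] for a recent variant. The closest quantitative results are the Shapley–Folkman estimates of Aubin and Ekeland [3] and of Udell and Boyd [18], recently refined for smooth problems by Dey and Xu [9]. With one linear constraint, the duality gap of a separable problem is at most the nonconvexity of one summand [18]. All these results need separability. For coupled variables, Boland et al. [6] compare two convex relaxations of bilinear functions, and Abbasi and Oberman [1] compute quasiconvex envelopes numerically. We know of no earlier estimate of the distance between the two envelopes in terms of the spectrum of the coupling graph.

Our *main result* is that, for twice continuously differentiable $f$, every quasiconvex lower bound function $g$ satisfies

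$$g(x)\le f_c(x)+22\sqrt{K\rho}+\delta/8\qquad(x\in X).\tag{1}$$

The numbers $K$ and $\delta$ are defined in Section 2 from the Hessian enclosure that is also the input of [11, Theorem 5.1]. No assumption is made on how $g$ is obtained. For planar sparsity patterns with bounded scaled row sums, (1) says that quasiconvexity can lower the error from $\rho$ only to $\rho-O(\sqrt\rho+1)$, uniformly in $n$. We also construct examples which show that both the square root and the parameter $K$ are needed.

The proof uses three known ideas:

- the exactness of the linear programming relaxation of submodular energies (see [19]);
- the threshold argument behind Cheeger's inequality (see [2]);
- the construction of sweepouts by repeated cutting (compare [5] for surfaces).

The function $f$ is not assumed to be submodular, and its nonconvexity does not come distributed over the variables. Section 3 produces such a distribution, and Section 4 cuts it in both the indices and the values of the variables.

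Notations are fixed in Section 2, and inequality (1) is proved in Sections 3 and 4. Section 5 estimates $K$ for planar graphs and grids. The extremal examples are in Section 6, and Section 7 draws the consequences for branch and bound methods. Section 8 contains concluding remarks.

## 2. Notations

Let $n\ge2$, and let $X=[\underline x,\overline x]$ have widths $w_i=\overline x_i-\underline x_i>0$. Throughout, $f$ is twice continuously differentiable near $X$. The vector of ones is $\mathbf 1$, and $t_+=\max\{t,0\}$. Recall that $f_c(x)$ is the least value of $\sum_k\alpha_kf(x^k)$ over all convex combinations $x=\sum_k\alpha_kx^k$ of points of $X$.

Let $M$ be a symmetric nonnegative matrix with zero diagonal, and let $\delta\ge0$. We say that $f$ has the *Hessian bound* $(M,\delta)$ if on $X$

$$w_iw_j\,|\partial_i\partial_jf|\le M_{ij}\quad(i\ne j),\qquad w_i^2\,\partial_i^2f\ge-\delta .\tag{2}$$

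Every enclosure $\underline H\le f''\le\overline H$ supplies such a pair. The *graph* of $M$ has an edge $ij$ whenever $M_{ij}>0$. We put

$$\Delta_i=\sum_jM_{ij},\qquad \Delta=\max_i\Delta_i,\qquad D(\varphi)=\sum_{i<j}M_{ij}(\varphi_i-\varphi_j)^2 .$$

A probability vector $\mu\in\mathbb R^n$ is *admissible* if $\mu_i\le\frac12$ for all $i$. With $\operatorname{Var}_\mu\varphi=\sum_i\mu_i(\varphi_i-\mu^T\varphi)^2$ we define

$$\lambda(\mu)=\inf_{\operatorname{Var}_\mu\varphi>0}\frac{D(\varphi)}{\operatorname{Var}_\mu\varphi},\qquad K=\sup_{\mu\text{ admissible}}\lambda(\mu).\tag{3}$$

For uniform $\mu$, the number $\lambda(\mu)$ is $n$ times the second smallest eigenvalue of the Laplacian of $M$.

We need two elementary estimates:

$$\lambda(\mu)\,\mu_i\le2\Delta_i\quad\text{for admissible }\mu,\qquad\qquad 2\Delta\le K\le2n\Delta .\tag{4}$$

The first follows by taking for $\varphi$ the $i$th unit vector. It gives the upper bound on $K$, since some $\mu_i\ge1/n$. For the lower bound, let $\Delta_i=\Delta>0$, $\mu_i=\frac12$ and $\mu_j=M_{ij}/(2\Delta)$ for $j\ne i$. Then $\operatorname{Var}_\mu\varphi\le\sum_j\mu_j(\varphi_j-\varphi_i)^2\le D(\varphi)/(2\Delta)$.

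## 3. Localization of the nonconvexity

In this section and the next we work with a twice continuously differentiable function $F$ on $[0,1]^n$ which has the Hessian bound $(M,\delta)$ and satisfies

$$F\ge0,\qquad F(0)=F(\mathbf 1)=0,\qquad F(s\mathbf 1)\le\rho\quad(0\le s\le1).\tag{5}$$

It will be the difference between $f$ and a supporting affine function. We first show that the barrier $\rho$ on the diagonal can be divided among the variables in nonnegative shares.

**Theorem 3.1.** *Let $F$ be as above and let $\varepsilon>0$. There are step functions $W_1,\dots,W_n:[0,1]\to\mathbb R_+$ with $W_i(0)=W_i(1)=0$ and $\sum_iW_i(s)\le2\rho$ for all $s$, such that*

$$F(\theta)\le\sum_iW_i(\theta_i)+D(\theta)+\varepsilon\qquad(\theta\in[0,1]^n).\tag{6}$$

**Proof.** Put $S_i(t)=\int_0^t\partial_iF(s\mathbf 1)\,ds$, and let $\theta\wedge s$ be the vector with components $\min\{\theta_j,s\}$. Integration along the path $s\mapsto\theta\wedge s$ gives

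$$F(\theta)=\sum_i\int_0^{\theta_i}\partial_iF(\theta\wedge s)\,ds .$$

For $s\le\theta_i$, the points $\theta\wedge s$ and $s\mathbf 1$ have the same $i$th component. Hence

$$|\partial_iF(\theta\wedge s)-\partial_iF(s\mathbf 1)|\le\sum_jM_{ij}(s-\theta_j)_+ .$$

Integrating over $s\in[0,\theta_i]$ and summing over $i$, we obtain

$$0\le F(\theta)\le F^+(\theta):=\sum_iS_i(\theta_i)+\tfrac12D(\theta),\qquad F^+(s\mathbf 1)=F(s\mathbf 1).\tag{7}$$

The functions $S_i$ may change sign, and the next step corrects this.

Let $T\subseteq[0,1]$ be a finite set containing $0$ and $1$. Consider the linear program

$$\min\ \sum_i\sum_{s\in T}S_i(s)p_i(s)+\sum_{i<j}\sum_{s,t\in T}\tfrac12M_{ij}(s-t)^2p_{ij}(s,t),$$

where the $p_i$ are probability vectors on $T$, and $p_{ij}\ge0$ has the marginals $p_i$ and $p_j$.

For fixed marginals, each quadratic term is minimized by the monotone coupling. All monotone couplings are realized by one random vector, obtained by evaluating the $n$ quantile functions at a common uniform variable. The objective is therefore at least an average of values of $F^+$, and so it is nonnegative. Point masses at $0$ give the value $0$.

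By linear programming duality there are numbers $c_i$ with $\sum_i c_i=0$ and functions $\pi_{ij}:T\to\mathbb R$, $i\neq j$, such that

$$U_i(s):=S_i(s)-c_i-\sum_{j\ne i}\pi_{ij}(s)\ge0,$$

$$V_{ij}(s,t):=\tfrac12M_{ij}(s-t)^2+\pi_{ij}(s)+\pi_{ji}(t)\ge0 .$$

On $T^n$ we have $F^+(\theta)=\sum_iU_i(\theta_i)+\sum_{i<j}V_{ij}(\theta_i,\theta_j)$. Moreover,

$$V_{ij}(s,t)\le V_{ij}(s,t)+V_{ij}(t,s)=V_{ij}(s,s)+V_{ij}(t,t)+M_{ij}(s-t)^2 .$$

Define $W_i(s)=U_i(s)+\sum_{j\ne i}V_{ij}(s,s)\ge0$ for $s\in T$. Then (6) holds on $T^n$ with $\varepsilon=0$, and

$$\sum_iW_i(s)\le2F^+(s\mathbf 1)=2F(s\mathbf 1).$$

This sum is at most $2\rho$, and it vanishes for $s=0$ and $s=1$.

Finally, extend $W_i$ to $[0,1]$ by its value at a nearest point of $T$, using the same rounding for all $i$. Since $F$ and $D$ are uniformly continuous, (6) holds once $T$ is fine enough. □

## 4. The bound for quasiconvex lower bound functions

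The next theorem says that every surface separating $0$ from $\mathbf 1$ contains a point where $F$ is small. When $\rho$ is large compared with $K$ and $\delta$, this value lies far below the barrier $\rho$.

**Theorem 4.1.** *Let $F$ have the Hessian bound $(M,\delta)$ on $[0,1]^n$ and satisfy (5). Let $h:[0,1]^n\to\mathbb R$ be continuous with $h(0)\le0\le h(\mathbf 1)$. Then*

$$\min\{F(\theta):h(\theta)=0\}\le\tfrac{25}2\sqrt{2K\rho}+87K+\delta/8 .\tag{8}$$

**Proof.** Fix $\kappa>K$ and $\varepsilon>0$, and take the functions $W_i$ of Theorem 3.1. We shrink a box around a zero of $h$ while controlling $F$ at two opposite vertices.

*States.* A state consists of vectors $u\le v$ in $[0,1]^n$ with $h(u)\le0\le h(v)$, and an interval $I=[t_1,t_2]\subseteq[0,1]$ of length $\ell>0$. An index $i$ is *free* if $u_i<v_i$. We require $[u_i,v_i]\subseteq I$ for all free $i$. Put

$$m_i=\int_{u_i}^{v_i}W_i(t)\,dt,\qquad m=\sum_im_i,$$

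$$B=\sum_i\max\{W_i(u_i),W_i(v_i)\}+\sum_{i<j}M_{ij}\max\{(u_i-u_j)^2,(v_i-v_j)^2\},$$

$$\Psi=B+\tfrac{25}2\sqrt{\kappa\ell m}+87\kappa\ell^2 .$$

By (6), both $F(u)$ and $F(v)$ are at most $B+\varepsilon$. We start with $u=0$, $v=\mathbf 1$ and $I=[0,1]$. There $B=0$ and $m\le2\rho$, so that

$$\Psi\le\Psi_0:=\tfrac{25}2\sqrt{2\kappa\rho}+87\kappa .$$

*Cuts.* Given $p\in I^n$, put $\hat p_i=\min\{v_i,\max\{u_i,p_i\}\}$. If $h(\hat p)\ge0$, we replace $v$ by $\hat p$ and speak of the *lower part*. Otherwise we replace $u$ by $\hat p$ and speak of the *upper part*. In either case no $m_i$ increases and no new index becomes free. Since

$$|\hat p_i-\hat p_j|\le\max\{|u_i-u_j|,\,|v_i-v_j|,\,|p_i-p_j|\},$$

the number $B$ increases by at most

$$c(p):=D(p)+\sum_{i:\;u_i<p_i<v_i}W_i(p_i).$$

We now choose $p$ so that either $\Psi$ does not increase or the process can stop.

*Case 1: $m\le16\kappa\ell^3$.* We have $\int_Ic(t\mathbf 1)\,dt=m$. Hence some $t$ in the middle third of $I$ satisfies $c(t\mathbf 1)\le3m/\ell\le48\kappa\ell^2$. Cut with $p=t\mathbf 1$. Replace $I$ by $[t_1,t]$ in the lower part and by $[t,t_2]$ in the upper part. The new length is at most $2\ell/3$, so the last term of $\Psi$ drops by at least $87\cdot\frac59\kappa\ell^2\ge48\kappa\ell^2$. Thus $\Psi$ does not increase.

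*Case 2: $m>16\kappa\ell^3$, and $m_i>m/2$ for some $i$.* Put $p_i=t_2$ and $p_j=t_1$ for $j\ne i$. By (4),

$$c(p)\le\Delta\ell^2\le\tfrac12\kappa\ell^2\le\tfrac18\sqrt{\kappa\ell m}.$$

In the lower part only $i$ is free, and the new $B$ is at most the old $\Psi$. In this event we stop. In the upper part $i$ is no longer free, and $m$ is at least halved. The middle term of $\Psi$ then drops by more than $c(p)$.

*Case 3: $m>16\kappa\ell^3$, and $m_i\le m/2$ for all $i$.* The vector $\mu=(m_i/m)$ is admissible, so there is a $\psi$ with $D(\psi)<\kappa\operatorname{Var}_\mu\psi$. After adding a constant we may assume that $0$ is a $\mu$-median of $\psi$. We have

$$D(\psi_+)+D((-\psi)_+)\le D(\psi)<\kappa\sum_i\mu_i\psi_i^2 .$$

Therefore one of $\psi_+$ and $(-\psi)_+$, which we call $\varphi$, satisfies

$$\varphi\ge0,\qquad\sum_{i:\,\varphi_i>0}m_i\le\frac m2,\qquad D(\varphi)<\frac{\kappa N}m,\quad\text{where }N:=\sum_im_i\varphi_i^2>0 .\tag{9}$$

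Let $\eta=\sqrt{\kappa\ell^3/m}<\frac14$. For $s>0$ define

$$p^s_i=t_1+\ell\min\Big\{1,\frac{(\varphi_i-s)_+}{\eta s}\Big\},\qquad P(s)=\sum_{i:\,\varphi_i\ge(1+\eta)s}m_i .$$

We integrate $c(p^s)$ and $P(s)$ against $s\,ds$ over $(0,\infty)$.

For $\varphi_j\le\varphi_i$, the difference $p_i^s-p_j^s$ is the integral over $r\in[\varphi_j,\varphi_i]$ of the function that equals $\ell/(\eta s)$ on $(s,(1+\eta)s)$ and vanishes elsewhere. The Cauchy–Schwarz inequality and Fubini's theorem give

$$\int_0^\infty(p_i^s-p_j^s)^2s\,ds\le\ell^2(\varphi_i-\varphi_j)\int_{\varphi_j}^{\varphi_i}\!\int_{r/(1+\eta)}^r\frac{ds}{\eta^2s}\,dr\le\frac{\ell^2}\eta(\varphi_i-\varphi_j)^2 .$$

The term $W_i(p_i^s)$ occurs in $c(p^s)$ only if $p_i^s=t_1+\ell\tau\in(u_i,v_i)$ with $0<\tau<1$. Then $s=\varphi_i/(1+\eta\tau)$ and $s\,|ds|\le\eta\varphi_i^2\,d\tau$. So this term contributes at most $\eta\varphi_i^2m_i/\ell$. With (9) we get

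$$\int_0^\infty c(p^s)\,s\,ds\le\Big(\frac{\ell^2\kappa}{\eta m}+\frac\eta\ell\Big)N=2\sqrt{\frac{\kappa\ell}m}\,N .$$

On the other hand,

$$\int_0^\infty P(s)\,s\,ds=\frac N{2(1+\eta)^2}\ge\frac8{25}N .$$

Consequently there is an $s$ with $P:=P(s)>0$ and

$$c(p^s)\le\tfrac{25}4\sqrt{\kappa\ell/m}\;P .\tag{10}$$

Cut with $p^s$. In the upper part, the indices counted in $P$ are not free, so the new $m$ is at most $m-P$. In the lower part, the indices with $\varphi_i=0$ are not free, so the new $m$ is at most $m/2\le m-P$. In both parts the number of free indices decreases. Since $\sqrt m-\sqrt{m-P}\ge P/(2\sqrt m)$, the middle term of $\Psi$ drops by at least the right-hand side of (10). Again $\Psi$ does not increase.

*Termination.* Cases 2 and 3 occur at most $n$ times, and each occurrence of Case 1 reduces $\ell$ by a third or more. Hence we either stop in Case 2 or reach arbitrarily small $\ell$. At all times $B\le\Psi_0$, and $h$ has a zero $\theta$ on the segment from $u$ to $v$.

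If we stop in Case 2, this segment is parallel to a coordinate axis. Then $\partial_i^2F\ge-\delta$ gives $F(\theta)\le\max\{F(u),F(v)\}+\delta/8$. Otherwise $\|\theta-u\|_\infty\le\ell$, and $F(\theta)\le F(u)+\varepsilon$ for small $\ell$. In both situations $F(\theta)\le\Psi_0+2\varepsilon+\delta/8$. Letting $\varepsilon\downarrow0$ and $\kappa\downarrow K$ proves (8). □

We can now prove the main result.

**Theorem 4.2.** *Let $f$ be twice continuously differentiable with the Hessian bound $(M,\delta)$ and nonconvexity $\rho$ on the box $X$. Then every quasiconvex lower bound function $g$ of $f$ on $X$ satisfies*

$$g(x)\le f_c(x)+22\sqrt{K\rho}+\delta/8\qquad(x\in X).$$

*In particular,*

$$\max_{X}(f-f_c)-22\sqrt{K\rho}-\delta/8\ \le\ \sup_X(f-g).$$

*If $f$ itself is quasiconvex, then $\rho\le484K+\delta/4$.*

**Proof.** Fix $x\in X$ and $t<g(x)$, and let $\Gamma$ be the right-hand side of (8). We first show that $t\le f_c(x)+\Gamma$.

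Let $Y=\{y\in X:f(y)\le t\}$. If $Y$ is empty, then $t<\min f\le f_c(x)$. Otherwise the convex hull of $Y$ is compact and lies in $\{g\le t\}$, so it does not contain $x$. Hence there is a vector $a$ such that, with $b=a^Tx$,

$$f(y)>t\quad\text{for all }y\in X\text{ with }a^Ty=b.\tag{11}$$

Consider the compact planar set $Z=\{(a^Ty,f(y)):y\in X\}$. Let $r$ be the least number such that $(b,r)$ belongs to its convex hull. Then $r\le f_c(x)$. If $b$ is an extreme value of $a^Ty$ on $X$, then $(b,r)\in Z$, and (11) gives $t<r$.

Otherwise the convex hull of $Z$ has a nonvertical supporting line from below at $(b,r)$. The point $(b,r)$ is a convex combination of points of $Z$ on that line. So there are an affine function $A(y)=r+\beta(a^Ty-b)\le f(y)$ and points $y^0,y^1\in X$ with

$$f(y^0)=A(y^0),\qquad f(y^1)=A(y^1),\qquad a^Ty^0\le b\le a^Ty^1 .$$

Define

$$y_i(\theta)=y_i^0+\theta_i(y_i^1-y_i^0),\qquad F(\theta)=(f-A)(y(\theta)),\qquad h(\theta)=a^Ty(\theta)-b .$$

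Since $|y_i^1-y_i^0|\le w_i$, the function $F$ has the Hessian bound $(M,\delta)$. On the segment from $y^0$ to $y^1$ we have $f_c=A$, and therefore (5) holds. Theorem 4.1 yields a $\theta$ with $h(\theta)=0$ and $F(\theta)\le\Gamma$. By (11),

$$t<f(y(\theta))=r+F(\theta)\le f_c(x)+\Gamma .$$

Thus $g\le f_c+\Gamma$.

If $\rho>484K$, then $K\le\sqrt{K\rho}/22$, and the assertion follows from $\frac{25}2\sqrt2+\frac{87}{22}<22$. If $\rho\le484K$, then already $g\le f\le f_c+\rho\le f_c+22\sqrt{K\rho}$.

The second assertion follows by evaluating at a point where $f-f_c=\rho$. For the last one take $g=f$ and use $22\sqrt{K\rho}\le242K+\rho/2$. □

For separable $f$ we may take $M=0$. Then $K=0$, and only the term $\delta/8$ remains. It is the allowance for one nonconvex summand, as in [8,18].

The theorem also applies to products, whose Hessians are usually dense. If $f>0$ and $g\le f$ is quasiconvex, then $\ln\max\{g,\min f\}$ is a quasiconvex lower bound function of $\ln f$. So one may use the Hessian bound of $\ln f$, which is sparse when the factors are sparsely coupled.

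## 5. Planar graphs and grids

Eigenvalue bounds of the following kind are due to Spielman and Teng [17]; see Plümer [16] for weighted planar graphs. We need one that is uniform in $\mu$. For completeness we give a proof, which adapts Har-Peled's smallest-ball argument [10].

**Theorem 5.1.** *Let $d\ge2$. Suppose that the vertices of the graph of $M$ can be represented by closed balls in $\mathbb R^d$ with disjoint interiors, such that adjacent vertices have touching balls. Then $K\le C_d\,\Delta\,n^{1-2/d}$, where $C_d$ depends only on $d$.*

**Proof.** Let the balls have centers $c_i$ and radii $r_i$, and let an admissible $\mu$ assign weights to the centers. Let $R$ be the least radius of a closed ball of weight at least $\frac34$. Admissibility gives $R>0$.

This ball is covered by at most $9^d$ balls of radius $R/4$. One of them, with center $z$, has weight at least $\frac34\,9^{-d}$. By minimality of $R$, the centers at distance more than $R/2$ from $z$ have weight more than $\frac14$. Put

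$$\chi(y)=\min\{1,(2-4\|y-z\|/R)_+\},\qquad\varphi_i=\chi(c_i).$$

Then $\operatorname{Var}_\mu\varphi\ge\frac3{16}\,9^{-d}$.

Let $o_i$ be the oscillation of $\chi$ on the $i$th ball. We have $o_i\le8\min\{r_i/R,1\}$. If $o_i>0$, the $i$th ball contains a ball of radius $\min\{r_i,R\}$ lying within distance $5R/2$ of $z$. Comparing volumes gives $\sum_i o_i^d\le20^d$. For adjacent vertices $|\varphi_i-\varphi_j|\le o_i+o_j$. By Hölder's inequality,

$$D(\varphi)\le2\Delta\sum_io_i^2\le800\,\Delta\,n^{1-2/d}.$$

Dividing by the variance completes the proof. □

Koebe's theorem [13] states that every finite planar graph has such a representation with $d=2$. Together with Theorem 4.2 this gives an estimate which does not involve $n$.

**Corollary 5.2.** *There is an absolute constant $C$ with the following property. Let $f$ have a Hessian bound $(M,\delta)$ whose graph is planar. Then every quasiconvex lower bound function satisfies*

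$$g\le f_c+C\sqrt{\Delta\rho}+\delta/8 .$$

*If $f$ is quasiconvex, then $\rho\le C(\Delta+\delta)$.*

The last assertion is a planar counterpart of the Debreu–Koopmans theorem. A quasiconvex function with planar coupling differs from a convex one by no more than a constant times the scaled curvature bound attached to a single variable.

**Example 5.1.** Let $M$ be the adjacency matrix of the grid $\{1,\dots,k\}^d$, with $k,d\ge2$ and $n=k^d$. The second Laplacian eigenvalue is $4\sin^2(\pi/2k)\ge4/k^2$. Together with Theorem 5.1, this yields

$$4k^{d-2}\le K\le2d\,C_d\,k^{d-2}.\tag{12}$$

For a family of expanders of bounded degree with unit weights, uniform $\mu$ and (4) show that $K$ has order $n$.

## 6. Extremal functions

We first show that $K$ is the right parameter for every matrix $M$. Recall that a differentiable function is *pseudoconvex* if $f'(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$. Such functions are quasiconvex, and they are the objectives permitted in the relaxations of [11]. We use the classical device of convexifying by an exponential (see [4]).

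**Theorem 6.1.** *Let $\mu$ be admissible with $\lambda=\lambda(\mu)>0$. For sufficiently large $L>\lambda$, the quadratic function*

$$f(x)=\tfrac12D(x)+\frac\lambda4\sum_i\mu_ix_i(1-x_i)+L\,\mu^Tx\tag{13}$$

*is pseudoconvex near $[0,1]^n$. On this cube it has the Hessian bound $(M,0)$ and nonconvexity $\rho=\lambda/16$.*

*Consequently, for every $M$, the supremum of $\rho(f)$ over all quasiconvex $f$ with the Hessian bound $(M,0)$ lies between $K/16$ and $484K$.*

**Proof.** The mixed second derivatives are $-M_{ij}$, and $\partial_i^2f=\Delta_i-\lambda\mu_i/2\ge0$ by (4). The convex function $\frac12D(x)+L\mu^Tx$ lies below $f$, with error at most $\lambda/16$. At $\frac12\mathbf 1$ the value of $f$ exceeds the mean of $f(0)$ and $f(\mathbf 1)$ by $\lambda/16$. Hence $\rho=\lambda/16$.

By (3), the quadratic form $Q=\frac12D-\frac\lambda4\operatorname{Var}_\mu$ is positive semidefinite. With $y=\mu^Tx$ we have

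$$f(x)=Q(x)+\frac\lambda4\,y(1-y)+Ly .\tag{14}$$

Let $Q_{\max}$ be the maximum of $Q$ on $[-1,2]^n$. Choose $L>\lambda$ with $(L-\lambda)^2\ge\lambda\max\{1,2Q_{\max}\}$.

On $[-1,2]^n$, the vector $f'(x)-Q'(x)$ is a multiple of $\mu$ with coefficient at least $L-\lambda$. For $\xi\in\mathbb R^n$ we also have $(Q'(x)^T\xi)^2\le4Q_{\max}Q(\xi)$. Therefore

$$\frac\lambda2(\mu^T\xi)^2\le\frac\lambda{(L-\lambda)^2}\Big((f'(x)^T\xi)^2+(Q'(x)^T\xi)^2\Big)\le(f'(x)^T\xi)^2+2Q(\xi).$$

Since $\xi^Tf''\xi=2Q(\xi)-\frac\lambda2(\mu^T\xi)^2$, the matrix $f''+f'f'^T$ is positive semidefinite. Thus $\exp f$ is convex, and $f$ is pseudoconvex.

The last assertion follows by taking the supremum over $\mu$ and applying Theorem 4.2. □

The second construction shows that the square root is correct when $\rho$ is larger than $K$. It is a discrete phase transition energy, and the estimate is the usual one for the cost of an interface (compare [15]).

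**Theorem 6.2.** *Let $M$ be the grid matrix of Example 5.1, and let $k^{d-2}/8\le\rho\le k^d/8$. There are a quadratic function $f$ on $[0,1]^n$ with the Hessian bound $(M,0)$ and nonconvexity $\rho$, and a quasiconvex lower bound function $g$, such that*

$$g(\tfrac12\mathbf 1)\ge f_c(\tfrac12\mathbf 1)+c_d\sqrt{K\rho},$$

*where $c_d>0$ depends only on $d$.*

**Proof.** Let $\alpha=8\rho/n\in[k^{-2},1]$, and put

$$J(x)=D(x)+\alpha\sum_ix_i(1-x_i),\qquad f(x)=\tfrac12J(x)+(2d+1)\mathbf 1^Tx .$$

Every vertex has degree at least $2$, so $f$ has the Hessian bound $(M,0)$. As in the previous proof, its nonconvexity is $\alpha n/8=\rho$, and $f_c(\frac12\mathbf 1)=(2d+1)n/2$.

All partial derivatives of $f$ are positive on the cube. Hence

$$g(x)=\min\{f(y):y\in[0,1]^n,\ \mathbf 1^Ty=\mathbf 1^Tx\}$$

is a nondecreasing function of $\mathbf 1^Tx$. It is therefore a quasiconvex lower bound function. At $\frac12\mathbf 1$ it exceeds $f_c$ by half the minimum of $J$ on the hyperplane $\mathbf 1^Tx=n/2$. By (12), it suffices to prove on this hyperplane that

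$$J(x)\ge\frac{\sqrt\alpha\,k^{d-1}}{72\sqrt{13d}} .\tag{15}$$

Let $N$ be the number of indices with $\frac14<x_i<\frac34$. Then $J(x)\ge\frac3{16}\alpha N$. If $N\ge n/6$, then $J(x)\ge\alpha k^d/32\ge\sqrt\alpha\,k^{d-1}/32$, and (15) holds.

Suppose now that $N<n/6$. Since the mean of the $x_i$ is $\frac12$, each of the sets $E_0=\{i:x_i\le\frac14\}$ and $E_1=\{i:x_i\ge\frac34\}$ has at most $2n/3$ elements. So each has at least $n/6$ elements.

Let $z_i$ be the point of $[\frac14,\frac34]$ nearest to $x_i$. Join every vertex of $E_0$ to every vertex of $E_1$ by the shortest grid path that corrects the $d$ coordinates in their natural order. An edge lies on at most $k^{d+1}$ of these paths. Consequently

$$\sum_{\text{edges }ij}|z_i-z_j|\ge\frac{|E_0||E_1|}{2k^{d+1}}\ge\frac{k^{d-1}}{72}.$$

An edge with $z_i\ne z_j$ either has an endpoint outside $E_0\cup E_1$ or joins $E_0$ to $E_1$. There are at most $2dN+4D(x)\le13d\,J(x)/\alpha$ such edges. The Cauchy–Schwarz inequality and $D(z)\le J(x)$ give

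$$(k^{d-1}/72)^2\le13d\,J(x)^2/\alpha,$$

which is (15). □

## 7. Relaxations and branch and bound

Consider the problem

$$\min\{f_0(x):x\in X,\ f_1(x)\le0,\dots,f_q(x)\le0\}$$

with twice continuously differentiable functions. In [11, Section 7] it is relaxed by replacing each function with one or several quasiconvex lower bound functions on $X$.

Let $\gamma_i$ be the number $22\sqrt{K\rho}+\delta/8$ belonging to $f_i$, where one may take $\gamma_i=0$ for convex $f_i$. By Theorem 4.2, the optimal value of *every* relaxation of this kind is at most

$$\gamma_0+\min\{(f_0)_c(x):x\in X,\ (f_i)_c(x)\le-\gamma_i\ \ (i=1,\dots,q)\}.$$

Indeed, each point admitted here is feasible for the quasiconvex relaxation. With convex constraints, a box discarded by a quasiconvex relaxation is thus also discarded by the convex envelope, once the tolerance is enlarged by $\gamma_0$.

At tolerances of order $K$ the two methods can behave very differently. The following counting argument is in the spirit of Jeroslow's example [12].

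**Theorem 7.1.** *Let $f$, $\mu$ and $\lambda$ be as in Theorem 6.1, and let*

$$f^*=\min\{f(x):x\in[0,1]^n,\ \mu^Tx\ge\tfrac12\}.$$

*Suppose that $[0,1]^n$ is covered by $N$ subboxes. Suppose further that on each subbox $f$ has a convex lower bound function which exceeds $f^*-\lambda/32$ at all feasible points of that subbox. Then*

$$N>2^{\lambda/(16\Delta)}.$$

**Proof.** By (14) and $L>\lambda$, we have $f^*=f(\frac12\mathbf 1)=L/2+\lambda/16$. Assume that $N\le2^{\lambda/(16\Delta)}$.

Some subbox contains at least $2^n/N$ vertices of the cube. It therefore contains a face obtained by fixing $k\le\lambda/(16\Delta)$ coordinates. Let $y^0$ and $y^1$ be the least and the greatest vertex of this face.

By (4), the fixed coordinates have total $\mu$-weight at most $2k\Delta/\lambda\le\frac18$. Hence the segment from $y^0$ to $y^1$ contains a point $x$ with $\mu^Tx=\frac12$. Moreover $D(y^0)$ and $D(y^1)$ are at most $k\Delta$. By (13), every convex lower bound function on the subbox has at $x$ a value of at most

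$$L/2+k\Delta/2\le f^*-\lambda/32 .$$

This contradicts the hypothesis. □

**Example 7.1.** The problem of Theorem 7.1 has a pseudoconvex objective and linear constraints. It is its own quasiconvex relaxation, and the algorithm of [11, Section 8] finishes on the first box.

Now take $\mu$ uniform, and consider branch and bound with axis-parallel branching, exact convex envelopes on the boxes, and no box contraction. At any tolerance below $\lambda/32$, it needs at least $2^{cn^{1/3}}$ boxes on the three-dimensional grid and $2^{cn}$ boxes on a family of expanders of bounded degree. Here $c>0$ is independent of $n$. In both cases the scaled Hessian has bounded entries and a bounded number of nonzero entries per row.

## 8. Conclusions

For twice continuously differentiable functions on a box, the advantage of quasiconvex over convex lower bound functions is controlled by the spectral quantity $K$. With $\delta=0$, a nonconvexity of order $K$ can be removed completely, and of a larger nonconvexity $\rho$ at most $O(\sqrt{K\rho})$ can be removed. For large sums with planar coupling, no extension of the rules in [11] can therefore remove a fixed fraction of the error once $\rho$ is large compared with $\Delta+\delta$. For three-dimensional grids and expanders the situation is different, and the saving in boxes can be superpolynomial.

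We have not optimized the constants, and (1) improves on the trivial estimate only when $\rho>484K$. Sharpness is proved for every matrix $M$ when $\rho$ has order $K$, and for grids in the range of Theorem 6.2. For other graphs the true gain at larger $\rho$ may be smaller than $\sqrt{K\rho}$.

## References

[1] B. Abbasi, A.M. Oberman, Computing the quasiconvex envelope using a nonlocal line solver, arXiv:1612.05584.

[2] N. Alon, Eigenvalues and expanders, Combinatorica 6 (1986) 83–96.

[3] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

[4] M. Avriel, W.E. Diewert, S. Schaible, I. Zang, Generalized Concavity, Plenum Press, New York, 1988.

[5] F. Balacheff, S. Sabourau, Diastolic and isoperimetric inequalities on surfaces, Ann. Sci. Éc. Norm. Supér. 43 (2010) 579–605.

[6] N. Boland, S.S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, Math. Program. 162 (2017) 523–535.

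[7] J.-P. Crouzeix, P.O. Lindberg, Additively decomposed quasiconvex functions, Math. Program. 35 (1986) 42–57.

[8] G. Debreu, T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Program. 24 (1982) 1–38.

[9] S.S. Dey, J. Xu, Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective, arXiv:2601.19003.

[10] S. Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103.

[11] C. Jansson, Quasiconvex relaxations based on interval arithmetic, Linear Algebra Appl. 324 (2001) 27–53.

[12] R.G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, Math. Program. 6 (1974) 105–109.

[13] P. Koebe, Kontaktprobleme der konformen Abbildung, Ber. Sächs. Akad. Wiss. Leipzig, Math.-Phys. Kl. 88 (1936) 141–164.

[14] F. Lara, On Debreu–Koopmans theorem for additively decomposed quasiconvex functions with applications, arXiv:2603.17088.

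[15] L. Modica, The gradient theory of phase transitions and the minimal interface criterion, Arch. Rational Mech. Anal. 98 (1987) 123–142.

[16] M. Plümer, Upper eigenvalue bounds for the Kirchhoff Laplacian on embedded metric graphs, J. Spectr. Theory 11 (2021) 1857–1894.

[17] D.A. Spielman, S.-H. Teng, Spectral partitioning works: planar graphs and finite element meshes, Linear Algebra Appl. 421 (2007) 284–305.

[18] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016) 355–378.

[19] T. Werner, A linear programming approach to max-sum problem: a review, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 1165–1179.
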